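# Large Deviations of the Penalized Maximum Likelihood Estimator for Normal Mixtures

Claude

*Autonomous unpublished manuscript*

Running headline: Large deviations of the penalized MLE

ABSTRACT. The likelihood of a mixture of $p\ge2$ univariate normal densities is unbounded, and penalizing the variances is known to give a strongly consistent estimator. We strengthen consistency to a full large deviation principle for the fitted density, with $p$ fixed and no bounds on the weights, means or variances. The true density may be a finite normal mixture of any order. The principle holds for every fixed positive penalizing function that makes the likelihood bounded, and for a class of nonrandom penalties depending on the sample size. All of them give the same rate function. When the true order is $p$, we compute this function near the true parameter and deduce local Bahadur efficiency. In that case we also show that it differs from the function suggested by Sanov's theorem.

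Key words: Bahadur efficiency, large deviations, mixtures of normal distributions, penalized maximum likelihood, strong consistency.

## 1 Introduction

Finite normal mixtures are a basic tool in clustering and density estimation. For a fixed integer $p$, we consider the densities

$$h_\gamma(x)=\sum_{j=1}^p\pi_jf(x;\mu_j,\sigma_j),\tag{1}$$

where $f(\cdot;\mu,\sigma)$ is the normal density with mean $\mu$ and standard deviation $\sigma$. The parameter ranges over

$$\Gamma=\Big\{\gamma=(\pi_j,\mu_j,\sigma_j)_{j\le p}:\ \pi_j\ge0,\ \sum_j\pi_j=1,\ \mu_j\in\mathbb R,\ \sigma_j>0\Big\}.$$

For $p\ge2$ the likelihood is unbounded on $\Gamma$, because a component can shrink onto one observation (Kiefer and Wolfowitz, 1956).

One remedy is to restrict $\Gamma$. Redner (1981) uses compact subsets, Hathaway (1985) bounds the ratios of the $\sigma_j$, and Tanaka and Takemura (2006) impose $\sigma_j\ge\exp(-n^d)$ with $0<d<1$.

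Ciuperca, Ridolfi and Idier (2003) instead multiply the likelihood by $\prod_jg(\sigma_j)$, where $g$ vanishes at zero faster than every power. Their main result is strong consistency of the maximizer, followed by asymptotic normality and efficiency. Tanaka (2009) points out a difficulty in their compactification and proves consistency for location-scale mixtures of known order. Chen, Tan and Zhang (2008) give a proof which allows $p$ to exceed the true order, and Chen and Tan (2009) treat multivariate mixtures. Chen (2017) surveys this work.

These theorems do not determine how fast the probability of a given error decreases. Upper bounds on the error are known for sieves and compact parameter sets (Wong and Shen, 1995; Manole and Ho, 2022). Exponential rates have been studied under regularity conditions by Bahadur (1967), Fu (1982), Kester and Kallenberg (1986) and Arcones (2006). For mixtures, Chambaz (2006) studies error exponents in the estimation of the order. We know of no large deviation principle for the penalized estimator on $\Gamma$.

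The difficulty is that the singularities reappear on the exponential scale. A fraction $\delta$ of the sample falls in a very short interval, of length $\tau$, with probability roughly $\tau^{n\delta}$. A narrow component then gains the inverse factor in likelihood. If $\delta\to0$ with $\delta\log(1/\tau)$ fixed, the cluster vanishes from the weak limit of the empirical measure, but it can still decide where the maximum lies. A few very large observations have a similar effect.

In this paper we account for both effects and obtain matching upper and lower large deviation bounds (Theorem 4.1). The assumptions, given in Section 2, cover all the penalties of Ciuperca *et al.* (2003) and the nonrandom penalties of Chen *et al.* (2008). The true density needs only to be continuous and positive, with tails of Gaussian type. When it is a normal mixture of order exactly $p$, we find the exact exponent of small errors and prove Bahadur efficiency (Theorem 4.2). If in addition $p\ge2$, we show that clusters strictly lower the exponent of nearly losing a component (Theorem 4.3).

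The proofs borrow three ideas. Conditioning on a rare event and passing to marginals comes from Csiszár (1984). A singular term for mass escaping to infinity appears in the extended Sanov theorem of Léonard and Najim (2002). Counting the observations near a degenerate component is the method of Tanaka and Takemura (2006) and Chen *et al.* (2008).

## 2 Penalized Likelihood

Let $X_1,\dots,X_n$ be i.i.d. with density $h_0$. Unless stated otherwise, we assume:

(H) $h_0$ is continuous and positive, and $-x^{-2}\log h_0(x)\to\kappa_0\in(0,\infty)$ as $|x|\to\infty$.

Let $\mathcal H_k$ be the set of normal mixture densities with at most $k$ components, with the $L^1$ distance. A finite positive combination $h$ of distinct normal densities determines its terms (Teicher, 1963), and their number is the *order* of $h$. If $s$ is the largest of their standard deviations and $\kappa(h)=1/(2s^2)$, then

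$$\log h(x)=-\kappa(h)x^2+O(1+|x|).\tag{2}$$

Thus every finite normal mixture satisfies (H).

The penalized log-likelihood is

$$\ell_n(\gamma)=\sum_{i=1}^n\log h_\gamma(X_i)+\sum_{j=1}^p\log g_n(\sigma_j).$$

The functions $g_n\ge0$ are nonrandom. We assume that, for some positive $\varepsilon_n\to0$:

1) $g_n(\sigma)\le e^{n\varepsilon_n}\min(\sigma,1)$ for all $n$ and $\sigma>0$;

2) $n^{-1}\log g_n(\sigma)\to0$ for each fixed $\sigma>0$.

Lemma 3.2 shows that $\ell_n$ is then bounded above whenever the observations are distinct. The *penalized MLE* $\hat\gamma_n$ is any measurable function of the sample which, at such samples, satisfies

$$\ell_n(\hat\gamma_n)\ge\sup_\Gamma\ell_n-n\varepsilon_n.\tag{3}$$

Exact maximizers are included. We write $\hat h_n=h_{\hat\gamma_n}$.

For $p\ge2$ and a fixed function $g_n=g>0$, condition 2) is automatic and condition 1) cannot be weakened. Indeed, give weight $1/2$ to the component $(X_1,\sigma)$ and keep the other components fixed. Then $\ell_n\ge\log\{g(\sigma)/\min(\sigma,1)\}-C$, with $C$ independent of $\sigma$. If 1) fails, $\ell_n$ is therefore unbounded for every sample.

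We now define the rate function. Write $q[\phi]=\int q\phi$, let $D$ denote the Kullback–Leibler divergence, and put $K(q)=D(q\|h_0)$. If $K(q)<\infty$, then $q$ has a finite second moment and finite entropy. We call $h\in\mathcal H_p$ a *best fit* to $q$ if it maximizes $h'\mapsto q[\log h']$ over $\mathcal H_p$. A formal application of Sanov's theorem suggests the rate

$$I_0(h)=\inf\{K(q):\ K(q)<\infty,\ h\text{ is a best fit to }q\}.$$

The correct rate requires more variables. Take a density $q$ with $K(q)<\infty$, an integer $0\le r<p$, and nonnegative numbers $t_1,\dots,t_r$ and $m_0,\dots,m_r$. For $S\subset[r]=\{1,\dots,r\}$, put

$$W(h',S)=q[\log h']+\sum_{j\in S}t_j-\kappa(h')\Big(m_0+\sum_{j\in[r]\setminus S}m_j\Big).$$

These data form a *configuration for* $h$ if $h\in\mathcal H_{p-r}$ and

$$W(h',S)\le W(h,[r])\qquad\text{for all }S\subset[r]\text{ and }h'\in\mathcal H_{p-|S|}.\tag{4}$$

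The *cost* of the configuration is

$$K(q)+\sum_{j=1}^rt_j+\kappa_0\sum_{j=0}^rm_j,\tag{5}$$

and $I(h)$ is the infimum of the costs of the configurations for $h$.

Here $q$ describes the bulk of the sample. There are $r$ small groups of observations, and group $j$ has concentration $t_j$ and contributes $m_j$ to the second moment. The remaining outliers contribute $m_0$. The quantity $W(h',S)$ is the limiting log-likelihood per observation when one component is spent on each group in $S$.

Taking $r=0$ and $m_0=0$ gives $I\le I_0$. Taking $q=h$ gives $I_0(h)\le K(h)<\infty$.

## 3 Preliminary Results

We use the following standard facts (Dupuis and Ellis, 1997; Csiszár, 1984).

- The divergence $D$ is jointly convex and jointly lower semicontinuous for weak convergence.
- If $\nu'$ is a product over blocks of coordinates, then $D(\nu\|\nu')$ is at least the sum of the divergences of the block marginals.
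- If $\phi$ is bounded below or $\nu$-integrable, and $\nu'[e^\phi]<\infty$, then
$$D(\nu\|\nu')\ge\nu[\phi]-\log\nu'[e^\phi].\tag{6}$$
The supremum of the right side over bounded continuous $\phi$ equals $D(\nu\|\nu')$.
- For every event $A$,
$$\nu(A)\log\{1/\nu'(A)\}\le D(\nu\|\nu')+\log2.\tag{7}$$

Let $\overline\Gamma$ be the compact space obtained by allowing $\mu_j\in[-\infty,\infty]$ and $\sigma_j\in[0,\infty]$. A component of $\gamma^*\in\overline\Gamma$ is *regular* if $\pi_j^*>0$, $\mu_j^*\in\mathbb R$ and $0<\sigma_j^*<\infty$. The *regular part* $h^*$ of $\gamma^*$ is the sum of the regular terms in (1). It has mass at most one and may be zero.

**Lemma 3.1** *Let $\gamma_k\in\Gamma$ converge to $\gamma^*\in\overline\Gamma$.*

*(a) If $j$ is irregular and $L,\rho>0$, then $\pi_{kj}f(x;\mu_{kj},\sigma_{kj})\to0$ uniformly on $\{|x|\le L,\ |x-\mu_{kj}|\ge\rho\}$. Hence $h_{\gamma_k}\to h^*$ almost everywhere, and in $L^1$ if $\int h^*=1$.*

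*(b) Let $q_k$ and $q$ be densities with finite second moments and entropies. If $q_k\to q$ in $L^1$ and $q_k[\log q_k]\to q[\log q]$, then*

$$\limsup_kq_k[\log h_{\gamma_k}]\le q[\log h^*].$$

Proof. Maximizing over $\sigma$ gives

$$f(x;\mu,\sigma)\le\frac1{\sqrt{2\pi e}\,|x-\mu|}\le\frac1{2|x-\mu|}.\tag{8}$$

This proves the first claim when $\pi_j^*=0$ or $|\mu_j^*|=\infty$. When $\sigma_j^*\in\{0,\infty\}$, use $f\le\sigma^{-1}e^{-\rho^2/(2\sigma^2)}$. Convergence in $L^1$ follows from Scheffé's lemma.

By (a), every weak limit point of the laws $h_{\gamma_k}dx$ on $[-\infty,\infty]$ is $h^*dx$ plus finitely many atoms. The divergence of $q$ from such a law is $q[\log(q/h^*)]$, which is infinite if $h^*=0$. Part (b) follows from lower semicontinuity, since $q_k[\log h_{\gamma_k}]=q_k[\log q_k]-D(q_k\|h_{\gamma_k})$. ◊

Part (a) shows that each $\mathcal H_k$ is closed in $L^1$. Part (b), applied to a maximizing sequence, shows that a best fit to $q$ exists whenever $K(q)<\infty$. The limit $h^*$ has mass one, because otherwise normalizing it would improve the fit.

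The next lemma compares the likelihood gained from a cluster with its probability. For $C\subset\{1,\dots,n\}$, put

$$T(C)=\max_{l\in C}\sum_{i\in C\setminus\{l\}}\log^+\frac1{|X_i-X_l|},\qquad T(\emptyset)=0.$$

Lemmas 3.2 and 3.3 require only the following consequence of (H), with $\kappa_0>0$:

(H′) $\sup_xh_0(x)e^{cx^2}<\infty$ for every $c<\kappa_0$.

**Lemma 3.2** *For all $\mu$, $\sigma$ and $C$,*

$$\log g_n(\sigma)+\sum_{i\in C}\log f(X_i;\mu,\sigma)\le T(C)+n\varepsilon_n.\tag{9}$$

*Under (H′), for each $\alpha\in(0,1)$ there is a finite constant $a_\alpha$ such that, for every nonrandom $C$,*

$$\log\mathrm E\exp\Big\{\alpha T(C)+\alpha\kappa_0\sum_{i\in C}X_i^2\Big\}\le a_\alpha|C|.\tag{10}$$

Proof. Both claims are clear for empty $C$. Otherwise let $X_l$, $l\in C$, be closest to $\mu$. Then $|X_i-X_l|\le2|X_i-\mu|$ for $i\in C$, so (8) gives $f(X_i;\mu,\sigma)\le1/|X_i-X_l|$ for $i\ne l$. Condition 1) gives $g_n(\sigma)f(X_l;\mu,\sigma)\le e^{n\varepsilon_n}$. This proves (9).

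The function $v(x)=h_0(x)e^{\alpha\kappa_0x^2}$ is bounded and integrable. Hence

$$A=\sup_y\int v(x)\max(1,|x-y|^{-\alpha})\,dx<\infty.$$

Bound the maximum over $l$ in $e^{\alpha T(C)}$ by a sum, and condition on $X_l$ in each term. The expectation in (10) is then at most $|C|A^{|C|}\le(2A)^{|C|}$. ◊

Since $h_\gamma\le\max_jf(\cdot;\mu_j,\sigma_j)$, inequality (9) gives $\sup_\Gamma\ell_n\le p\max_CT(C)+pn\varepsilon_n$. This is the boundedness announced in Section 2.

**Lemma 3.3** *Assume (H′), 1) and 2). Let $E_n$ be events determined by $X_1,\dots,X_n$, with $\mathrm P(E_n)\ge e^{-nb-o(n)}$ along a subsequence, where $b<\infty$. Then some $h\in\mathcal H_p$ has a configuration of cost at most $b$. Moreover, along a further subsequence, $\|\hat h_n-h\|_1\to0$ uniformly on nonempty events $A_n\subset E_n$.*

Proof. We pass to subsequences without changing notation. All $o(\cdot)$ terms are nonrandom.

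*Step 1: localization.* Cover $\overline\Gamma$ by at most $n$ balls whose radii tend to zero. One ball receives at least a fraction $1/n$ of the probability of $E_n$. By compactness we obtain $\gamma^*\in\overline\Gamma$ and events $A_n\subset E_n$ such that

$$\mathrm P(A_n)\ge e^{-nb-o(n)},\qquad\hat\gamma_n\to\gamma^*\text{ uniformly on }A_n.\tag{11}$$

We may assume that the observations are distinct on $A_n$. Let $h$ be the regular part of $\gamma^*$, and label the irregular components $1,\dots,r$.

*Step 2: splitting the sample.* Cut $\mathbb R$ into $N$ intervals of probability $1/N$ each. Every one has length at least $1/(N\sup h_0)$. Let $Z$ be the union of the two unbounded intervals, the intervals containing some $\hat\mu_j$, and the neighbours of the latter. It consists of at most $3p+2$ intervals.

For fixed $N$, Lemma 3.1(a) gives $\sup_{x\notin Z}|\hat h_n(x)-h(x)|\to0$, uniformly on $A_n$. We may therefore let $N=N_n\le n$ tend to infinity so slowly that, on $A_n$ and outside $Z$,

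$$\hat h_n\le(1+o(1))h\quad\text{if }h\ne0,\qquad\hat h_n=o(1)\quad\text{if }h=0.\tag{12}$$

The probability that some interval contains more than $n/\sqrt{\log N}$ observations is at most $N2^ne^{-n\sqrt{\log N}}$. Removing this event from $A_n$ preserves (11). Now $Z$ contains $o(n)$ observations.

Assign each $X_i\in Z$ to the first $j$ that maximizes $f(X_i;\hat\mu_j,\hat\sigma_j)$. For $j\le r$, let $C_j$ be the set of indices assigned to $j$, and let $R$ contain all other indices. Since $\sum_j|C_j|=o(n)$, there are $e^{o(n)}$ possible partitions. Shrinking $A_n$ again, while preserving (11), we may take the partition to be nonrandom.

If $i\in R$ and $X_i\in Z$, then $\hat h_n(X_i)\le f(X_i;\hat\mu_j,\hat\sigma_j)$ for a regular $j$. For such a $j$,

$$\log f(x;\hat\mu_j,\hat\sigma_j)\le\log h(x)-\log\pi_j^*+o(1)(1+x^2).$$

Together with (12), this gives, when $h\neq0$,

$$\sum_{i\in R}\log\hat h_n(X_i)\le\sum_{i\in R}\log h(X_i)+o(1)\sum_{i\in R}X_i^2+o(n)\quad\text{on }A_n.\tag{13}$$

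When $h=0$, no index in $R$ has $X_i\in Z$. The left side of (13), divided by $n$, then tends uniformly to $-\infty$.

*Step 3: the cost.* Let $\nu_n$ be the conditional law of the sample given $A_n$. Let $q_n$ be the average of its marginal densities over $i\in R$, and set

$$t_{nj}=\frac1n\nu_n[T(C_j)],\qquad m_{nj}=\frac1n\nu_n\Big[\sum_{i\in C_j}X_i^2\Big].$$

The divergence of $\nu_n$ from the law of the sample is $-\log\mathrm P(A_n)$. Split it over the blocks $C_j$ and the single indices in $R$. Convexity, (6) and (10) give, for each $\alpha\in(0,1)$,

$$\frac{|R|}nK(q_n)+\alpha\sum_{j=1}^r(t_{nj}+\kappa_0m_{nj})\le b+o(1).\tag{14}$$

All these terms are therefore bounded. So is $q_n[x^2]$, by (6) with $\phi=\kappa_0x^2/2$. Along a subsequence, $t_{nj}\to t_j$, $m_{nj}\to m_j$, and $q_n$ converges weakly. By lower semicontinuity the limit has a density $q$ with $K(q)<\infty$. We may also assume that $q_n[x^2]\to q[x^2]+m_0$, where $m_0\ge0$.

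Since $|x|$ is uniformly integrable under the $q_n$, every continuous $\phi(x)=cx^2+O(1+|x|)$ satisfies

$$q_n[\phi]\to q[\phi]+cm_0,\qquad\frac1n\nu_n\Big[\sum_{i\in C_j}\phi(X_i)\Big]\to cm_j.\tag{15}$$

The second limit uses $|C_j|=o(n)$ and the Cauchy–Schwarz inequality.

Apply (6) and (15) to $\phi=\psi+c(x^2-L)^+$, with $\psi$ bounded and continuous and $0<c<\kappa_0$. Letting $L\to\infty$ gives

$$\liminf_nK(q_n)\ge q[\psi]-\log h_0[e^\psi]+cm_0.$$

Thus $\liminf_nK(q_n)\ge K(q)+\kappa_0m_0$. Letting $n\to\infty$ and then $\alpha\to1$ in (14), we find that (5) is at most $b$.

*Step 4: the inequalities (4).* For $j\le r$, let $u_j$ be the left side of (9) at $(C_j,\hat\mu_j,\hat\sigma_j)$. It is finite for large $n$, because $\ell_n(\hat\gamma_n)>-\infty$ by 2) and (3). By 1) and the definition of $C_j$,

$$\ell_n(\hat\gamma_n)\le\sum_{i\in R}\log\hat h_n(X_i)+\sum_{j=1}^ru_j+o(n).$$

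Fix $S\subset[r]$ with $|S|<p$, and fix $h'\in\mathcal H_{p-|S|}$, written with exactly $p-|S|$ components. Put $w=(1+\sum_j|C_j|)/n$ and $R_S=R\cup\bigcup_{j\in[r]\setminus S}C_j$. Consider the mixture

$$(1-|S|w)h'+w\sum_{j\in S}f(\cdot;\hat\mu_j,\hat\sigma_j).$$

We have $w\to0$ and $|C_j|\log w=o(n)$. By 2), the penalized log-likelihood of this mixture is at least

$$\sum_{i\in R_S}\log h'(X_i)+\sum_{j\in S}u_j-o(n).$$

Now use (3), cancel the $u_j$ with $j\in S$, and bound the others by (9). On $A_n$ this yields

$$\sum_{i\in R_S}\log h'(X_i)\le\sum_{i\in R}\log\hat h_n(X_i)+\sum_{j\in[r]\setminus S}T(C_j)+o(n).$$

Integrate with respect to $\nu_n$ and divide by $n$. By (2) and (15), the left side has a finite limit. The case $S=\emptyset$ therefore excludes $h=0$, and so $r<p$. Using (13) on the right side, we obtain in the limit $W(h',S)\le W(h,[r])$.

Finally, the choice $S=[r]$ and $h'=h/\int h$ gives $\int h\ge1$. Hence $h\in\mathcal H_{p-r}$, and (4) holds. The convergence of $\hat h_n$ follows from (11) and Lemma 3.1(a). ◊

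The last lemma goes in the opposite direction, from a configuration to a sampling density.

**Lemma 3.4** *Assume (H). Suppose that $h$ has a configuration of cost $c$, and let $\epsilon>0$. Then there is a density $\tilde q$ with the following properties: $\tilde q(x)\le Ae^{-ax^2}$ for some $A,a>0$; $K(\tilde q)\le c+\epsilon$; and every best fit $h'$ to $\tilde q$ satisfies $\|h'-h\|_1<\epsilon$.*

Proof. *Step 1: construction.* For large $k$ and $1\le j\le r$, put

$$\delta_0=\frac{3m_0}{k^2},\qquad\delta_j=\frac{m_j+1/k}{(jk)^2},\qquad\tau_j=e^{-t_j/\delta_j}.$$

Let $\varphi_0$ and $\varphi_j$ be the uniform densities on $[0,k]$ and $[jk,jk+\tau_j]$. Let $\bar q_k$ be the normalized restriction of $q$ to $\{x:|x|\le k,\ q(x)\le k\}$. Define

$$q_k=\Big(1-\sum_{j=0}^r\delta_j\Big)\bar q_k+\sum_{j=0}^r\delta_j\varphi_j,\qquad h_k=\Big(1-\sum_{j=1}^r\delta_j\Big)h+\sum_{j=1}^r\delta_jf(\cdot;jk,\tau_j).$$

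Then $q_k$ is bounded with compact support, $h_k\in\mathcal H_p$, and $h_k\to h$.

Dominated convergence gives $K(\bar q_k)\to K(q)$ and $\bar q_k[\log\bar q_k]\to q[\log q]$. By (H),

$$\delta_0K(\varphi_0)\to\kappa_0m_0,\qquad\delta_jK(\varphi_j)\to t_j+\kappa_0m_j.$$

Convexity now gives $\limsup_kK(q_k)\le c$. It also shows that $K(h_k)$ is bounded, since $K(f(\cdot;jk,\tau_j))\le t_j/\delta_j+O(k^2)$.

We have $h_k\ge(1-o(1))h$ everywhere, and $h_k\ge\delta_j/(\tau_j\sqrt{2\pi e})$ on the support of $\varphi_j$ for $j\ge1$. By (2), it follows that

$$\liminf_kq_k[\log h_k]\ge W(h,[r]).\tag{16}$$

*Step 2: no mixture does better in the limit.* We claim that

$$\limsup_k\ \sup_{\gamma\in\Gamma}q_k[\log h_\gamma]\le W(h,[r]).\tag{17}$$

It suffices to bound $q_k[\log h_{\gamma_k}]$ along subsequences on which $\gamma_k\to\gamma^*\in\overline\Gamma$ and $\mu_{kl}/k\to y_l\in[-\infty,\infty]$ for every $l$. Put

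$$Y=\{y_l:\sigma_l^*=0\},\qquad S=Y\cap[r].$$

Lemma 3.1(b) gives $\limsup_k\bar q_k[\log h_{\gamma_k}]\le q[\log h^*]$. Nonnegativity of $D$ gives

$$\delta_0\varphi_0[\log h_{\gamma_k}]\le0,\qquad\delta_j\varphi_j[\log h_{\gamma_k}]\le t_j\quad(1\le j\le r).\tag{18}$$

If $h^*=0$, then $q_k[\log h_{\gamma_k}]\to-\infty$. We may thus assume $h^*\ne0$ and set $h'=h^*/\int h^*$.

Let $\kappa=\kappa(h')$ if all irregular components have $\sigma_l^*=0$, and let $\kappa=0$ otherwise. Whenever $x_k/k\to y\in\mathbb R\setminus Y$,

$$\limsup_kk^{-2}\log h_{\gamma_k}(x_k)\le-\kappa y^2.\tag{19}$$

Indeed, on this scale a component with $\sigma_l^*=0$ contributes $-\infty$, and a regular component contributes $-y^2/(2\sigma_l^{*2})$. Any other component has a uniformly bounded density and contributes at most $0$.

For $j\in[r]\setminus S$, apply (19) at the maximizer of $h_{\gamma_k}$ on the support of $\varphi_j$. This gives

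$$\limsup_k\delta_j\varphi_j[\log h_{\gamma_k}]\le-\kappa m_j.$$

The same bound holds for $j=0$. To see this, note that $\varphi_0[\log^+h_{\gamma_k}]\le\varphi_0[h_{\gamma_k}]\le1/k$, while (19) and Fatou's lemma give

$$\liminf_k\delta_0\varphi_0[\log^-h_{\gamma_k}]\ge3m_0\int_0^1\kappa y^2\,dy=\kappa m_0.$$

Using (18) for $j\in S$, we obtain

$$\limsup_kq_k[\log h_{\gamma_k}]\le q[\log h']+\sum_{j\in S}t_j-\kappa\Big(m_0+\sum_{j\in[r]\setminus S}m_j\Big).$$

At least $|S|$ components have $\sigma_l^*=0$. If $\kappa>0$, then $h'\in\mathcal H_{p-|S|}$ and the right side is $W(h',S)$. If $\kappa=0$, there is a further irregular component, so $h'\in\mathcal H_{p-|S|-1}$. The right side is then at most

$$\liminf_{w\downarrow0}W\big((1-w)h'+wf(\cdot;0,1/w),\,S\big).$$

In both cases (4) proves (17).

*Step 3: breaking ties.* Let $\tilde q=(1-w)q_k+wh_k$, which has a Gaussian upper bound. Fix $w\in(0,1)$ so small that $K(\tilde q)\le c+\epsilon$ for all large $k$. A best fit $h'$ to $\tilde q$ satisfies $\tilde q[\log(h'/h_k)]\ge0$, and hence

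$$wD(h_k\|h')\le\sup_\gamma q_k[\log h_\gamma]-q_k[\log h_k].$$

The right side tends to zero by (16) and (17). Since $h_k\to h$, Pinsker's inequality gives $\|h'-h\|_1<\epsilon$ for all best fits once $k$ is large. ◊

## 4 Main results

Conditions 1) and 2) are assumed throughout this section.

**Theorem 4.1** *Under (H), the function $I$ has compact level sets, and for every Borel set $A\subset\mathcal H_p$,*

$$-\inf_{A^\circ}I\le\liminf_n\frac1n\log\mathrm P(\hat h_n\in A)\le\limsup_n\frac1n\log\mathrm P(\hat h_n\in A)\le-\inf_{\overline A}I.$$

*The infimum defining $I(h)$ is attained. Moreover, $I$ is the lower semicontinuous envelope of $I_0$:*

$$I(h)=\lim_{\epsilon\downarrow0}\ \inf\{I_0(h'):h'\in\mathcal H_p,\ \|h'-h\|_1<\epsilon\}.\tag{20}$$

Proof. Suppose that the upper limit equals $-b>-\infty$. Lemma 3.3, with $E_n=\{\hat h_n\in A\}$, gives $h\in\overline A$ with $I(h)\le b$. This proves the upper bound.

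For the lower bound, take $h\in A^\circ$ and a configuration for $h$ of cost $c$. Let $U\subset A$ be the open ball of small radius $\epsilon$ about $h$, and let $\tilde q$ be given by Lemma 3.4. Write $\tilde{\mathrm P}$ for sampling from $\tilde q$. We claim that $\tilde{\mathrm P}(\hat h_n\in U)\to1$.

If not, apply Lemma 3.3 with $E_n=\{\hat h_n\notin U\}$ and $b=0$, replacing $h_0$ by $\tilde q$, which satisfies (H′). We obtain a density outside $U$ with a configuration of cost zero relative to $\tilde q$. In this configuration $q=\tilde q$, and all $t_j$ and $m_j$ vanish. By (4) with $S=\emptyset$, that density is a best fit to $\tilde q$, contrary to Lemma 3.4.

Inequality (7) now gives

$$\liminf_n\frac1n\log\mathrm P(\hat h_n\in U)\ge-K(\tilde q)\ge-c-\epsilon,$$

and the lower bound follows.

Next let $(h_k)_{k\ge1}$ satisfy $I(h_k)\le b$. By the lower bound there are $n_1<n_2<\cdots$ with

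$$\mathrm P(\|\hat h_{n_k}-h_k\|_1<1/k)\ge e^{-n_k(b+1/k)}.$$

By Lemma 3.3, a subsequence of $(h_k)$ converges to a density having a configuration of cost at most $b$. Thus the level sets are compact. Taking a constant sequence shows that the infimum is attained.

Since $I$ is lower semicontinuous and $I\le I_0$, the left side of (20) is at most the right side. Conversely, the density $\tilde q$ of Lemma 3.4 has a best fit $h'$. It satisfies $\|h'-h\|_1<\epsilon$ and $I_0(h')\le c+\epsilon$, which gives the reverse inequality. ◊

Let $B(h)=-\log\int\sqrt{hh_0}$ be the Bhattacharyya distance from $h$ to $h_0$.

**Corollary 4.1** *Assume (H), and let $\Delta_n$ be the $L^1$ distance from $\hat h_n$ to the set of best fits to $h_0$. For each $\epsilon>0$, $\mathrm P(\Delta_n\ge\epsilon)$ decreases exponentially, and $\Delta_n\to0$ almost surely. If $h_0\in\mathcal H_p$, then*

$$\tfrac18\|h-h_0\|_1^2\le B(h)\le I(h)\le K(h)\qquad(h\in\mathcal H_p),\tag{21}$$

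*and consequently*

$$\limsup_n\frac1n\log\mathrm P(\|\hat h_n-h_0\|_1\ge\epsilon)\le-\frac{\epsilon^2}8.\tag{22}$$

Proof. Since the infimum is attained, $I(h)=0$ exactly when $h$ is a best fit to $h_0$. The level sets are compact, so $I$ has a positive infimum on every closed set containing no best fit. The first assertions follow from Theorem 4.1 and the Borel–Cantelli lemma.

Let $h_0\in\mathcal H_p$. If $h$ is a best fit to $q$, then $q[\log(h/h_0)]\ge0$. Applying (6) with $\phi=\frac12\log(h/h_0)$ gives $K(q)\ge B(h)$. Hence $I_0\ge B$, and $I\ge B$ follows from (20) and the continuity of $B$. Finally, the Cauchy–Schwarz inequality gives $\|h-h_0\|_1^2\le4(1-e^{-2B(h)})\le8B(h)$. ◊

Now suppose that $h_0=h_{\gamma_0}$ has order exactly $p$. Let $\theta\in\mathbb R^{3p-1}$ be the parameter with $\pi_p$ omitted, and let $\theta_0$ be its true value.

If $h_{\gamma_k}$ converges to a mixture $h_\theta$ of order $p$, then Lemma 3.1(a) and identifiability show that every limit point of $\gamma_k$ is a relabelling of $\theta$. Thus $\theta\mapsto h_\theta$ maps a small ball about $\theta_0$ homeomorphically onto an open subset of $\mathcal H_p$. In particular, Corollary 4.1 contains the strong consistency of the parameter estimates, up to relabelling.

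Let $d_n$ be the Euclidean distance from the estimate of $\theta$ to $\theta_0$, minimized over relabellings. Define

$$s_\theta=\nabla_\theta\log h_\theta,\qquad F=h_0[s_{\theta_0}s_{\theta_0}^t],\qquad\Lambda(\theta,\lambda)=\log h_0[e^{\lambda^ts_\theta}].$$

The information matrix $F$ is nonsingular. Indeed, for $u\ne0$, the function $u^ts_{\theta_0}h_0$ is a sum of distinct normal densities multiplied by polynomials which are not all zero. One nonzero term dominates as $x\to+\infty$.

**Theorem 4.2** *Let $h_0$ be a normal mixture of order exactly $p$. For all $\theta$ in a neighbourhood of $\theta_0$,*

$$I(h_\theta)=-\inf_\lambda\Lambda(\theta,\lambda)=\tfrac12(\theta-\theta_0)^tF(\theta-\theta_0)+O(|\theta-\theta_0|^3).\tag{23}$$

*For every sufficiently small $\epsilon>0$, the limit $e(\epsilon)=-\lim_nn^{-1}\log\mathrm P(d_n>\epsilon)$ exists, and*

$$e(\epsilon)=\tfrac12\lambda_{\min}(F)\epsilon^2+O(\epsilon^3).$$

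*No estimator that is consistent throughout a neighbourhood of $\theta_0$ has a larger leading coefficient. Thus the penalized MLE is Bahadur efficient.*

Proof. The derivatives of $\log h_\theta(x)$ of order $i\ge1$ in $\theta$ are $O(1+|x|^{2i})$, locally uniformly. Hence $\Lambda$ is smooth near $(\theta_0,0)$, and $\Lambda(\theta,0)=0$. At $(\theta_0,0)$ we have

$$\nabla_\lambda\Lambda=0,\qquad\nabla_\lambda^2\Lambda=F,\qquad\nabla_\theta\nabla_\lambda\Lambda=-F.$$

The implicit function theorem gives a smooth solution $\lambda(\theta)=\theta-\theta_0+O(|\theta-\theta_0|^2)$ of $\nabla_\lambda\Lambda=0$. By convexity it minimizes $\Lambda(\theta,\cdot)$. The function $J(\theta)=-\Lambda(\theta,\lambda(\theta))$ is smooth and has the expansion in (23).

If $h_\theta$ is a best fit to $q$, then $q[s_\theta]=0$, and (6) gives $K(q)\ge J(\theta)$. On the other hand, the density

$$q_\theta=h_0\exp\{\lambda(\theta)^ts_\theta+J(\theta)\}$$

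satisfies $q_\theta[s_\theta]=0$ and $K(q_\theta)=J(\theta)$. We show that $h_\theta$ is a best fit to $q_\theta$ when $\theta$ is close to $\theta_0$.

Otherwise there are $\theta_k\to\theta_0$ and $\gamma_k\in\Gamma$ with

$$q_{\theta_k}[\log h_{\gamma_k}]>q_{\theta_k}[\log h_{\theta_k}].$$

The right side tends to $h_0[\log h_0]$, and Lemma 3.1(b) applies by dominated convergence. The regular part $h^*$ of any limit point of $\gamma_k$ therefore satisfies $h_0[\log h^*]\ge h_0[\log h_0]$, which forces $h^*=h_0$. After relabelling, $\gamma_k\to\gamma_0$.

The Hessian of $\theta'\mapsto q_\theta[\log h_{\theta'}]$ is jointly continuous and equals $-F$ at $(\theta_0,\theta_0)$. For large $k$, the function $\theta'\mapsto q_{\theta_k}[\log h_{\theta'}]$ is thus concave on a fixed ball about $\theta_0$. Its gradient vanishes at $\theta_k$, which contradicts the strict inequality above.

We have proved $I_0(h_\theta)=J(\theta)$ near $\theta_0$. As $J$ is continuous, (20) gives (23).

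Choose a small ball $V$ about $\theta_0$ on which (23) holds and $J(\theta)\ge c|\theta-\theta_0|^2$ for some $c>0$. By (21), $I$ is bounded away from zero outside the image of $V$. For small $\epsilon$, continuity of $J$ therefore makes the two bounds of Theorem 4.1 agree, with

$$e(\epsilon)=\inf\{J(\theta):\theta\in V,\ |\theta-\theta_0|\ge\epsilon\}.$$

The expansion of $e(\epsilon)$ follows.

The last assertion is Bahadur's classical bound. Let $\theta$ be near $\theta_0$, with $|\theta-\theta_0|>\epsilon$. Under $h_\theta$, a consistent estimator lies farther than $\epsilon$ from $\theta_0$ with probability tending to one. By (7), the exponent of this event under $h_0$ is at most

$$K(h_\theta)=\tfrac12(\theta-\theta_0)^tF(\theta-\theta_0)+O(|\theta-\theta_0|^3).$$

Minimizing over such $\theta$ completes the proof. ◊

Near the true density, then, $I=I_0$. The next result shows that the envelope in (20) cannot be omitted elsewhere.

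**Theorem 4.3** *Let $h_0$ be a normal mixture of order exactly $p\ge2$, and put $\beta=\inf_{\mathcal H_{p-1}}B$. Then $I_0=K$ on $\mathcal H_{p-1}$, and*

$$0<\beta\le\min_{\mathcal H_{p-1}}I\le2\beta<\min_{\mathcal H_{p-1}}I_0.$$

Proof. Let $h\in\mathcal H_{p-1}$ be a best fit to $q$ in $\mathcal H_p$. Compare $h$ with $(1-w)h+wf(\cdot;\mu,\sigma)$, divide by $w$, and let $w\downarrow0$. Monotone convergence gives $q[f(\cdot;\mu,\sigma)/h]\le1$. Letting $\sigma\to0$ at Lebesgue points $\mu$ of $q/h$ gives $q\le h$ almost everywhere. Hence $q=h$, and $I_0(h)=K(h)$.

The first two inequalities follow from (21), since $\mathcal H_{p-1}$ is closed and does not contain $h_0$.

For the third, take $h_1\in\mathcal H_{p-1}$ and let $q$ be the density proportional to $\sqrt{h_0h_1}$. Then

$$K(q)+D(q\|h_1)=2B(h_1).$$

Let $h$ maximize $q[\log h']$ over $h'\in\mathcal H_{p-1}$. Set $r=1$, $m_0=m_1=0$ and $t_1=D(q\|h)\le D(q\|h_1)$. Inequality (4) holds for $S=\{1\}$ by the choice of $h$. It holds for $S=\emptyset$ because

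$$q[\log h']\le q[\log q]=q[\log h]+t_1.$$

Thus $I(h)\le2B(h_1)$, and we take the infimum over $h_1$.

Finally, $K$ attains its infimum over $\mathcal H_{p-1}$. Indeed, as in Lemma 3.1, a minimizing sequence has a weak limit point consisting of a regular part and atoms. Lower semicontinuity excludes the atoms and shows that the regular part $h_2$ is a minimizer. Since $h_2\ne h_0$, Jensen's inequality is strict and gives $K(h_2)>2B(h_2)\ge2\beta$. ◊

## 5 Remark on generalization

Theorem 4.2 of Ciuperca *et al.* (2003) concerns any estimator whose penalized likelihood is at least a fixed fraction of its value at $\gamma_0$. Such an estimator need not satisfy (3), but it still obeys the exponential bound (22).

**Proposition 5.1** *Let $h_0=h_{\gamma_0}$ with $\gamma_0\in\Gamma$. Assume 1), and assume 2) only at $\sigma_{01},\dots,\sigma_{0p}$. Then (22) holds for every measurable $\hat\gamma_n\in\Gamma$ satisfying $\ell_n(\hat\gamma_n)\ge\ell_n(\gamma_0)-n\varepsilon_n$.*

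Proof. Suppose that the upper limit in (22) is $-b>-\infty$, and follow the proof of Lemma 3.3. Steps 1–3 use neither (3) nor 2). Step 4, with $S=\emptyset$ and the competitor $\gamma_0$, uses only the present assumptions.

We obtain a regular part $h\ne0$, possibly of mass less than one, and a density $q$ with $K(q)\le b$. The inequality $W(h_0,\emptyset)\le W(h,[r])$ gives

$$q[\log(h_0/h)]\le\sum_{j=1}^rt_j+\kappa_0\sum_{j=0}^rm_j\le b-K(q).$$

By (6), $B(h)\le K(q)+\frac12q[\log(h_0/h)]\le b$.

By Lemma 3.1(a), $h$ is the almost everywhere limit of densities $h_{\gamma_k}$ with $\|h_{\gamma_k}-h_0\|_1\ge\epsilon$. Their square roots are bounded in $L^2$, so they converge weakly to $\sqrt h$. Therefore $b\ge B(h)=\lim_kB(h_{\gamma_k})\ge\epsilon^2/8$. ◊

## 6 Examples

**Example 1.** The penalizing functions of Ciuperca *et al.* (2003) are positive, bounded, and $o(\sigma^k)$ at zero for every $k$. They satisfy 1) and 2). This includes the inverted gamma choice $g(\sigma)\propto\sigma^{-2v}e^{-u/\sigma^2}$ with $u,v>0$. The much weaker penalty $g(\sigma)=\min(\sigma,1)$ is also covered and has the same rate function.

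**Example 2.** Chen *et al.* (2008) assume 2), $\sup_\sigma\log^+g_n(\sigma)=o(n)$, and, for large $n$, $\log g_n(\sigma)\le4(\log n)^2\log\sigma$ when $\sigma$ is below a constant multiple of $1/n$. Above that level, $-\log\min(\sigma,1)=O(\log n)$. Thus 1) holds for large $n$, which is all that the proofs use. Likewise, for normal components, the scale penalties in Theorem 2 of Tanaka (2009) satisfy the assumptions of Proposition 5.1.

**Example 3.** Let $g_n(\sigma)=\mathbb 1\{\sigma\ge c_n\}$, where $c_n\to0$ and $\log(1/c_n)=o(n)$. Conditions 1) and 2) hold. The results of Section 4 therefore apply, for normal components, to the constrained estimator of Tanaka and Takemura (2006).

## 7 Concluding remarks

Under (H), 1) and 2), the penalized MLE satisfies a large deviation principle whose rate function does not depend on the penalty. When the true order is $p$, the exponent of small errors is optimal to first order. For $p\ge2$, however, none of these penalties removes the singularities on the exponential scale. By Theorem 4.3, the estimator approaches mixtures with fewer components exponentially more often than the formal Sanov rate $I_0$ predicts.

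The results are asymptotic and concern univariate mixtures with a fixed number of fitted components and nonrandom penalties. In higher dimensions a single flat component can cover several clusters at once, so Lemma 3.4 would need a different construction.

## References

Arcones M. A. (2006). Large deviations for M-estimators. *Ann. Inst. Statist. Math.*, **58**, 21–52.

Bahadur R. R. (1967). Rates of convergence of estimates and test statistics. *Ann. Math. Statist.*, **38**, 303–324.

Chambaz A. (2006). Testing the order of a model. *Ann. Statist.*, **34**, 1166–1203.

Chen J. (2017). Consistency of the MLE under mixture models. *Statist. Sci.*, **32**, 47–63.

Chen J. and Tan X. (2009). Inference for multivariate normal mixtures. *J. Multivariate Anal.*, **100**, 1367–1383.

Chen J., Tan X. and Zhang R. (2008). Inference for normal mixtures in mean and variance. *Statist. Sinica*, **18**, 443–465.

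Ciuperca G., Ridolfi A. and Idier J. (2003). Penalized maximum likelihood estimator for normal mixtures. *Scand. J. Statist.*, **30**, 45–59.

Csiszár I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, **12**, 768–793.

Dupuis P. and Ellis R. S. (1997). *A weak convergence approach to the theory of large deviations*, Wiley, New York.

Fu J. C. (1982). Large sample point estimation: a large deviation theory approach. *Ann. Statist.*, **10**, 762–771.

Hathaway R. J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann. Statist.*, **13**, 795–800.

Kester A. D. M. and Kallenberg W. C. M. (1986). Large deviations of estimators. *Ann. Statist.*, **14**, 648–664.

Kiefer J. and Wolfowitz J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.*, **27**, 887–906.

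Léonard C. and Najim J. (2002). An extension of Sanov's theorem: application to the Gibbs conditioning principle. *Bernoulli*, **8**, 721–743.

Manole T. and Ho N. (2022). Refined convergence rates for maximum likelihood estimation under finite mixture models. arXiv:2202.08786.

Redner R. (1981). Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *Ann. Statist.*, **9**, 225–228.

Tanaka K. (2009). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when penalty is imposed on the ratios of the scale parameters. *Scand. J. Statist.*, **36**, 171–184.

Tanaka K. and Takemura A. (2006). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when the scale parameters are exponentially small. *Bernoulli*, **12**, 1003–1017.

Teicher H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.*, **34**, 1265–1269.

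Wong W. H. and Shen X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, **23**, 339–362.
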